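# Component-Wise Independence Samplers with Bounded Weights: Critical Block Size and Worst-Case Mixing from a Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** An independence sampler whose proposal $p$ and target $\pi$ satisfy $p\ge\delta\pi$ mixes in $O(1/\delta)$ steps. Johnson, Jones and Neath asked whether this condition gives uniform ergodicity when $p$ is a product of $d$ factors and the components are updated separately. They proved that it does under an additional weak dependence assumption. We drop that assumption and consider independence samplers that update at most $k$ components at a time. Uniform ergodicity can then fail for every $k<d$, so we study the worst-case mixing time from a warm start.

Let $L=\log(1/\delta)$ and $m=\sqrt{2dL}$, and suppose that $L\to\infty$ and $L=o(d)$. If $\limsup k/m<1$, there are targets on which no such sampler mixes. If $\liminf k/m>1$, the logarithm of the worst-case mixing time is asymptotic to
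$$(k+m)\log(1+m/k)+(k-m)\log(1-m/k)-L .$$
Uniformly random blocks attain this value, and no state-independent scan improves on it. In particular, updating a fixed fraction $\theta$ of the components costs $\delta^{-(2/\theta-1)+o(1)}$ steps in the worst case. One ingredient is the optimal symmetric reverse hypercontractive inequality for resampling on an arbitrary product space.

## 1. Introduction

Let $\pi$ be a target distribution on $\mathsf X=\mathsf X_1\times\cdots\times\mathsf X_d$, and let $p=p_1\times\cdots\times p_d$ be a proposal distribution with weight function $w=d\pi/dp$. From the state $x$, the Metropolis–Hastings independence sampler draws $y$ from $p$ and moves there with probability $\min\{1,w(y)/w(x)\}$. Suppose that
$$p\ge\delta\pi,\qquad\text{that is,}\qquad w\le 1/\delta. \tag{1}$$
Then the total variation distance to $\pi$ after $n$ steps is at most $(1-\delta)^n$ from every starting point (Liu, 1996; Mengersen and Tweedie, 1996).

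In practice, new values are often proposed for only some of the components. Johnson, Jones and Neath (2013, Section 3.1.1) asked whether (1) still gives uniform ergodicity when the components are updated one at a time. Their Theorem 4 shows that it does if, in addition, the target density satisfies
$$\pi(x)\pi(y)\ge c\,\pi(x_{\le i},y_{>i})\,\pi(y_{\le i},x_{>i})>0 \tag{2}$$
for some $c>0$, all $i$, and all $x,y$ in the support. Some extra assumption is needed, as the following elementary example shows.

**Example 1.** Let $p$ be standard normal on $\mathbb R^d$, and let $w(x)\propto\exp\{-\lambda\sum_{i<j}(x_i-x_j)^2\}$ with $\lambda>0$. Then (1) holds, with $\delta\to1$ as $\lambda\to0$. From $(t,\dots,t)$, a proposal that redraws some but not all components is accepted with probability at most $E\,e^{-\lambda(Z-t)^2}$, where $Z\sim\mathrm N(0,1)$. This tends to zero as $t\to\infty$. After any fixed number of such updates, the supremum over starting points of the distance to $\pi$ is therefore one.

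The example exploits starting points far out in the tails. It leaves open whether (1) alone controls mixing in the bulk of the target, and at what cost. We answer this question for warm starts when $1\ll\log(1/\delta)\ll d$. Blocks of about $\sqrt{2d\log(1/\delta)}$ components are necessary and sufficient for a guarantee to exist. Above that size we find the logarithm of the best possible guarantee to first order.

The sampler that attains our bound redraws a uniformly chosen set of $k$ components. Lee and Neal (2018) studied its optimal scaling for targets with independent and identically distributed components. For dependent targets, general results compare conditional Metropolis–Hastings samplers with Gibbs samplers, or one scan with another, under assumptions on the conditional updates (Jones, Roberts and Rosenthal, 2014; Ascolani, Roberts and Zanella, 2024; Kwon, Jones and Qin, 2026). These comparisons do not settle the problem, since under (1) the Gibbs sampler itself may be reducible.

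Our methods are closer to work on product measures. Two sets of $p$-measure at least $\delta$ lie within Hamming distance $\sqrt{2d\log(1/\delta)}$ of each other (Marton, 1986). This explains the location of the threshold. To obtain a mixing time, we need the probability that a random proposal joins the two sets.

Suppose each component is redrawn independently with probability $\theta$. On the uniform cube that probability is at least $\delta^{2/\theta}$, and opposite Hamming balls show that the exponent is sharp. This was shown by Mossel et al. (2006), using the reverse hypercontractive inequality of Borell (1982). For general product spaces, Mossel, Oleszkiewicz and Sen (2013) obtained the larger exponent
$$\frac2\theta+\frac{\sqrt{1-\theta}}{1+\sqrt{1-\theta}},$$
together with a refinement of the form $2/\theta+O(\theta)$. We show that the exponent $2/\theta$ holds on every product space. We also treat blocks of a fixed size near the threshold, where a different rate appears.

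Section 2 defines the samplers and their mixing times. Section 3 states the results, and Section 4 gives two further examples. All proofs are in the supplement that follows the concluding remarks.

## 2. Block Updates

Each $\mathsf X_i$ is a Borel subset of a Euclidean space, possibly finite. For $S\subseteq\{1,\dots,d\}$, let $R_S$ be the kernel that redraws $x_i$ from $p_i$, independently for $i\in S$, and keeps the other components. Let $P_S$ be the kernel that proposes from $R_S$ and accepts with probability $\min\{1,w(y)/w(x)\}$. It is reversible with respect to $\pi$.

A *$k$-scan* applies $P_{S_1},P_{S_2},\dots$, where $|S_n|\le k$ for all $n$. The sequence $(S_n)$ may be random, and its law may depend on $\pi$ and $p$. It must be independent of the starting point and of the randomness used within the updates. Composition, random sequence scans and random scans with any selection probabilities are all included. Time is counted in block updates.

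The *uniform $k$-scan* has transition kernel and proposal kernel
$$\bar P_k=\binom dk^{-1}\sum_{|S|=k}P_S,\qquad \bar R_k=\binom dk^{-1}\sum_{|S|=k}R_S .$$
Thus $\bar P_1$ is the random scan independence sampler and $\bar P_d$ is the full-dimensional sampler.

Fix $M\ge2$ and $0<\varepsilon<1/2$ throughout. Let $\nu_n$ be the law of the chain after $n$ updates from the initial law $\nu$. The *warm-start mixing time* is
$$\tau=\inf\Bigl\{n:\ \sup_{\nu\le M\pi}\|\nu_n-\pi\|\le\varepsilon\Bigr\},$$
where $\|\nu-\pi\|=\sup_A|\nu(A)-\pi(A)|$. Given $d$, $k$ and $\delta$, define
$$\tau_{\rm unif}=\sup_{\pi,p}\tau(\bar P_k),\qquad \tau_{\rm best}=\sup_{\pi,p}\ \inf_{k\text{-scans}}\tau .$$
The suprema run over all spaces with $d$ components and all pairs satisfying (1). Clearly $\tau_{\rm best}\le\tau_{\rm unif}$.

We write $\langle f,g\rangle=\int fg\,dp$, and $\|f\|_\theta=(\int f^\theta dp)^{1/\theta}$ for $f\ge0$.

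## 3. Convergence Rates Under Block Updates

Put $L=\log(1/\delta)$ and $m=\sqrt{2dL}$. For $|y|\le1$ let
$$I(y)=\tfrac12\{(1+y)\log(1+y)+(1-y)\log(1-y)\},$$
and let $I(y)=\infty$ for $y>1$. Then $I(y)\ge y^2/2$, and $I(y)\sim y^2/2$ as $y\to0$.

**Theorem 1.** *Consider a sequence of parameters $(d,k,\delta)$ with $1\le k\le d$, $L\to\infty$ and $L/d\to0$.*

*(a) If $\limsup k/m<1$, then eventually $\tau_{\rm best}=\tau_{\rm unif}=\infty$.*

*(b) If $\liminf k/m>1$, then*
$$\log\tau_{\rm best}\sim\log\tau_{\rm unif}\sim 2kI(m/k)-L .$$

When $k/m\to\infty$, the last expression is asymptotic to $(2d/k-1)L$. Up to factors $\delta^{o(1)}$, the worst case takes $\delta^{-1}$ steps for full updates, $\delta^{-3}$ steps for half of the components, and $\delta^{-19}$ steps for a tenth of them. In the range of the theorem, a guarantee polynomial in $1/\delta$ exists exactly when $k/d$ is bounded away from zero.

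Theorem 1 follows from the results of the next three subsections.

### 3.1 Lower Bounds Under Mixing and Composition

A single target is hard for every scan.

**Theorem 2.** *Let $p$ be uniform on $\{-1,1\}^d$. Let $A=\{x:\sum_i x_i\ge m_0\}$, where $m_0>0$ and $2p(A)\ge\delta$, and let $\pi$ be uniform on $A\cup(-A)$. Then (1) holds, and every $k$-scan has*
$$\tau\ge\frac{1-2\varepsilon}{4}\,\delta\exp\{2kI(m_0/k)\}.$$
*If each $P_S$ is replaced by an arbitrary $\pi$-invariant kernel that changes only the components in $S$, then*
$$\tau\ge\frac{1-2\varepsilon}{8}\,\delta\exp\{kI(m_0/k)\}.$$

The second bound covers exact Gibbs updates, so these cannot lower the critical block size. The zeros of $\pi$ are inessential: the proof shows that strictly positive targets come arbitrarily close to both bounds.

### 3.2 Upper Bounds for Large Blocks

The next inequality allows the inclusion probability of a component to depend on earlier choices. This flexibility is what lets us treat blocks of an exact size.

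**Theorem 3.** *Let $0<\theta\le1$, and let $S$ be a random block such that*
$$\Pr\bigl(i\in S\mid S\cap\{1,\dots,i-1\}\bigr)\ge\theta\qquad\text{for all }i.$$
*Then, for every product measure $p$ and all bounded $f,g\ge0$,*
$$E\langle f,R_Sg\rangle\ge\|f\|_\theta\|g\|_\theta .$$

The index $\theta$ cannot be increased. To see this, take $d=1$, $p$ uniform on $\{-1,1\}$, $f=1+tx$ and $g=1-tx$, and let $t\to0$.

**Theorem 4.** *Assume (1), and put $\ell=\log\{2M/(\varepsilon\delta)\}$.*

*(a) Suppose that at each step every component enters the block independently with probability $\theta\in(0,1]$. Then, for every $d$,*
$$\tau\le\bigl\lceil M\varepsilon^{-2}(2M/\varepsilon)^{2/\theta}\,\delta^{-(2/\theta-1)}\bigr\rceil .$$

*(b) If $6\sqrt{d\ell}\le k\le d$, the uniform $k$-scan has*
$$\tau\le\Bigl\lceil M\varepsilon^{-2}\,\delta\exp\Bigl\{\frac{2d\ell}{k-3\sqrt{d\ell}}\Bigr\}\Bigr\rceil .$$

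These bounds require no smoothness of the weight and no connectedness of the support.

### 3.3 Blocks Near the Critical Size

When $k$ is a bounded multiple of $m$, the constraint on the block size changes the rate. The next result shows that the two Hamming balls of Theorem 2 remain extremal, to first order in the exponent, among all product spaces.

**Theorem 5.** *Suppose $L\to\infty$, $L/d\to0$ and $m/k\to v_0\in(0,1)$. Uniformly over product measures $p$ and sets $A,B$ with $p(A),p(B)\ge e^{-L}$,*
$$\langle 1_A,\bar R_k1_B\rangle\ge\exp\{-(2I(v_0)+o(1))k\}.$$

## 4. Examples

### 4.1 Fixed Partitions

Large blocks do not suffice if they form a fixed partition. Let $p$ be uniform on $\{-1,1\}^d$ and $\pi$ uniform on $\{x:\prod_i x_i=1\}$, so that $\delta=1/2$. Divide the components into two or more nonempty blocks. Every update then preserves the product of the signs within each block, and $\tau=\infty$ for every scan of these blocks. In contrast, the random blocks of Theorem 4(a) mix in a number of steps bounded independently of $d$, for any fixed $\theta$.

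### 4.2 Mixed Models with Crossed Effects

Let $u_1,\dots,u_d$ be independent random effects with joint law $p$. Let the data $y$ be discrete, with conditional probability $f(y\mid u)$. The law of $u$ given $y$ satisfies (1) with $\delta=\int f(y\mid u)\,p(du)$.

Theorem 5 of Johnson, Jones and Neath (2013) concerns models in which $f$ factors over the $u_i$. Our Theorem 4(a) gives a warm-start bound of order $\delta^{-(2/\theta-1)}$ for any design, including crossed effects. This bound will usually be pessimistic for a particular model, because $\delta$ typically decays exponentially with the sample size.

## 5. Concluding Remarks

Condition (2) cannot simply be removed from the theorem of Johnson, Jones and Neath, even if its conclusion is weakened to mixing from a warm start. Sufficiently large random blocks can take its place for that weaker conclusion, at the cost given in Theorem 1. In the range of that theorem, the worst-case exponent decreases as the blocks grow. A proof that small blocks are better, as they often are empirically, must therefore use more about the target than a bound on its weights.

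We have not determined the behavior when $k/m\to1$, or the exact exponent when $L$ is proportional to $d$. Theorems 2–4 are nonasymptotic and do not need $L=o(d)$. We also have not determined the exact exponent for block Gibbs updates.

## Supplement: Proofs

### S1. Proof of Theorem 2

Condition (1) holds because $w\le1/\{2p(A)\}$. We use Chernoff's bound: a sum of at most $n$ independent uniform signs is at least $x>0$ with probability at most $e^{-nI(x/n)}$.

Let $X\sim\pi$, and let $X'$ be the result of one update of a block $S$ with $|S|\le k$. Put $F_S=\Pr(X\in A,\ X'\in-A)$.

For the independence update, a move must first be proposed, so $F_S\le\delta^{-1}\langle1_A,R_S1_{-A}\rangle$. A proposal from $x\in A$ to $y\in-A$ requires $\sum_{i\in S}(x_i-y_i)\ge2m_0$. Under $p(dx)R_S(x,dy)$ this is a sum of at most $2k$ independent signs. Hence
$$F_S\le\delta^{-1}e^{-2kI(m_0/k)}.$$

For a general invariant update, both $X$ and $X'$ have law $\pi$, and they share the sum $Z=\sum_{i\notin S}X_i$. Suppose $X\in A$ and $X'\in-A$. If $Z\le0$, then $\sum_{i\in S}X_i\ge m_0$. If $Z>0$, then $\sum_{i\in S}X_i'\le-m_0$. Since $\pi\le p/\delta$,
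$$F_S\le2\delta^{-1}e^{-kI(m_0/k)}.$$

Start from $\nu=\pi(\cdot\mid A)\le2\pi$ and condition on the sequence of blocks. The law of the chain stays below $2\pi$, so $\nu_n(-A)\le2n\max_SF_S$. Mixing requires $\nu_n(-A)\ge1/2-\varepsilon$, which gives both bounds. $\square$

For strictly positive targets, use $\pi_\zeta=(1-\zeta)\pi+\zeta p$, which still satisfies (1). Start from $\pi_\zeta(\cdot\mid C)$, where $C\supseteq A$ and $C^c=-C$. A move from $C$ to $C^c$ either joins $A$ to $-A$ or has an endpoint outside $A\cup(-A)$. Its stationary probability thus exceeds the bounds above by at most $2\zeta$. Now let $\zeta\to0$.

### S2. Proof of Theorem 3

We first show that, on any probability space,
$$(1-\theta)E[fg]+\theta\,Ef\,Eg\ge\|f\|_\theta\|g\|_\theta. \tag{3}$$
We may assume $\theta<1$ and $Ef=Eg=1$. The right side is then at most one, so we may also assume $E[fg]=1-t^2$ with $0<t\le1$.

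By scaling, there is a constant $c_\theta>0$ such that
$$x^\theta=c_\theta\int_0^\infty\log(1+sx)\,s^{-1-\theta}\,ds,\qquad x\ge0.$$
Representations of this kind are used by Jozsa and Mitchison (2015) to study entropy as a function of elementary symmetric polynomials. Here Jensen's inequality gives
$$E\log\{(1+sf)(1+sg)\}\le\log\{1+2s+(1-t^2)s^2\}=\sum_\pm\log\{1+s(1\pm t)\}.$$
Integrating in $s$, we obtain $Ef^\theta+Eg^\theta\le(1+t)^\theta+(1-t)^\theta$. By the arithmetic–geometric mean inequality, (3) now follows from
$$\tfrac12\{(1+t)^\theta+(1-t)^\theta\}\le\{1-(1-\theta)t^2\}^{\theta/2}. \tag{4}$$

Inequality (4) is a case of Borell's two-point inequality, and can be checked as follows. The two sides have expansions $1-\sum_{n\ge1}\alpha_nt^{2n}$ and $1-\sum_{n\ge1}\beta_nt^{2n}$ with positive $\alpha_n,\beta_n$. We have $\alpha_1=\beta_1=\theta(1-\theta)/2$ and
$$\frac{\alpha_{n+1}}{\alpha_n}=\frac{2n-\theta}{2n+2}\cdot\frac{2n+1-\theta}{2n+1}\ \ge\ \frac{2n-\theta}{2n+2}\,(1-\theta)=\frac{\beta_{n+1}}{\beta_n}.$$
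Thus $\alpha_n\ge\beta_n$ for all $n$, which proves (4).

Now use induction on $d$. Let $X\sim p$ be independent of $S$, and let $Y\sim R_S(X,\cdot)$. Condition on $X_1$, $Y_1$ and whether $1\in S$. The remaining components satisfy the hypothesis of the theorem. The conditional mean of $f(X)g(Y)$ is therefore at least $F(X_1)G(Y_1)$, where
$$F(x_1)=\|f(x_1,\cdot)\|_\theta,\qquad G(y_1)=\|g(y_1,\cdot)\|_\theta .$$
Apply (3) with $\theta_1=\Pr(1\in S)\ge\theta$. This gives
$$E[F(X_1)G(Y_1)]\ge\|F\|_{\theta_1}\|G\|_{\theta_1}\ge\|F\|_\theta\|G\|_\theta=\|f\|_\theta\|g\|_\theta.\qquad\square$$

### S3. Proof of Theorem 4

The first lemma is in the spirit of the $s$-conductance method of Lovász and Simonovits (1993). Because it controls the flow between any two sets of substantial mass, it avoids the square lost in Cheeger's inequality.

**Lemma 1.** *Assume (1), and let $\ell$ be as in Theorem 4. Let $P$ and $R$ be mixtures of the $P_S$ and the $R_S$ with the same selection probabilities. Suppose $\langle f,Rg\rangle\ge\Phi>0$ for all $f,g:\mathsf X\to[0,1]$ with $p$-means at least $e^{-\ell}$. Then*
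$$\tau(P)\le\lceil M\delta/(2\varepsilon^2\Phi)\rceil .$$

*Proof.* The operator $P_S$ is positive semidefinite on $L^2(\pi)$, by a standard level-set argument (compare Rudolf and Ullrich, 2013). Indeed, rejections contribute a nonnegative term to its quadratic form at a bounded function $\varphi$. Accepted moves contribute
$$\int_0^\infty\bigl\langle\varphi1_{\{w>s\}},R_S(\varphi1_{\{w>s\}})\bigr\rangle\,ds,$$
which is nonnegative because $R_S$ is an orthogonal projection on $L^2(p)$. Hence the spectrum of $P$ lies in $[0,1]$.

Let $\varphi=d\nu/d\pi\le M$. By reversibility, $\nu_n$ has density $\varphi_n=P^n\varphi\le M$. Since $x^{2n}(1-x)\le1/(2n+1)$ on $[0,1]$, and $\int\varphi^2d\pi\le M$, the spectral theorem gives
$$\frac12\iint\{\varphi_n(x)-\varphi_n(y)\}^2\,\pi(dx)P(x,dy)\le\frac M{2n+1}. \tag{5}$$

Suppose $\|\nu_n-\pi\|>\varepsilon$. Then $(\varphi_n-1)_+$ and $(1-\varphi_n)_+$ both have $\pi$-mean above $\varepsilon$. It follows that $A=\{\varphi_n\ge1+\varepsilon/2\}$ and $B=\{\varphi_n\le1-\varepsilon/2\}$ both have $\pi$-measure at least $\varepsilon/(2M)$.

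The functions $f=\delta w1_A$ and $g=\delta w1_B$ therefore satisfy the hypothesis. Since $\min\{w(x),w(y)\}\ge\delta w(x)w(y)$,
$$\int_AP(x,B)\,\pi(dx)\ge\delta^{-1}\langle f,Rg\rangle\ge\Phi/\delta .$$
The left side of (5) is then at least $\varepsilon^2\Phi/\delta$. This is impossible when $n\ge M\delta/(2\varepsilon^2\Phi)$. $\square$

Define the *padded block* with parameters $(\theta,k)$ by visiting the components in order. While fewer than $d-k$ components have been left out, include the next one with probability $\theta$. Once $d-k$ have been left out, include all that remain. Then $|S|\ge k$, and
$$\Pr(|S|\ne k)=\Pr\{\mathrm{Bin}(d,\theta)>k\}.$$

**Lemma 2.** *Let $f,g\ge0$. Suppose the padded block satisfies $E[\langle f,R_Sg\rangle;\,|S|=k]\ge\Phi$ for every order of visiting the components. Then $\langle f,\bar R_kg\rangle\ge\Phi$.*

*Proof.* Choose the order uniformly at random. Given $|S|=k$, the block is then uniform, so $\Phi\le\Pr(|S|=k)\langle f,\bar R_kg\rangle$. $\square$

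*Proof of Theorem 4.* If $0\le f\le1$ and $\int f\,dp\ge e^{-\ell}$, then $\|f\|_\theta\ge e^{-\ell/\theta}$. Part (a) follows from Theorem 3 and Lemma 1 with $\Phi=e^{-2\ell/\theta}$.

For (b), let $\eta=3\sqrt{d\ell}/k\le1/2$ and $\theta=(1-\eta)k/d$. Chernoff's bound gives
$$\Pr\{\mathrm{Bin}(d,\theta)>k\}\le e^{k\{\eta+\log(1-\eta)\}}\le e^{-\eta^2k/2}=e^{-9d\ell/(2k)}\le\tfrac12e^{-2\ell/\theta}.$$
The last step uses $2\ell/\theta\le4d\ell/k$ and $\ell\ge\log8$.

Theorem 3 applies to the padded block in every order. Since $\langle f,R_Sg\rangle\le1$, discarding the event $|S|\ne k$ costs at most its probability. Lemma 2 therefore gives $\langle f,\bar R_kg\rangle\ge\frac12e^{-2\ell/\theta}$, and Lemma 1 completes the proof. $\square$

### S4. Proof of Theorem 5

Following Marton (1986), we couple $p(\cdot\mid A)$ and $p(\cdot\mid B)$ one component at a time. Our coupling must control both the number of redrawn components and the relative entropy with respect to the proposal.

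Write $h(x)=x\log x-x+1\ge0$. For $t\ge|u|$ put $H(t,u)=h(t+u)+h(t-u)$. Then $H(1,v)=2I(v)$, and
$$\partial_tH=\log(t^2-u^2),\qquad\partial_uH=2\operatorname{artanh}(u/t).$$
The function
$$\kappa(y)=\tfrac12\log(1-y^2)+\frac{\operatorname{artanh}y}{y}=1-\sum_{n\ge1}\frac{y^{2n}}{2n(2n+1)}$$
decreases from $1$ to $\log2$ on $(0,1)$.

**Lemma 3.** *Let $0<v<1$ and $u\ge0$. There is a number $t>u$ such that $t\le1+(u^2-v^2)/2$, $t^2\le1+u^2$, and*
$$H(t,u)-h(t)\le2I(v)+\kappa(v)(u^2-v^2). \tag{6}$$

*Proof.* Take $t=1+(u^2-v^2)/2$ for $u\le v$, and $t=\sqrt{1+u^2-v^2}$ for $u\ge v$. Only (6) needs proof. It is an equality at $u=v$.

For $0<u\le v$, the derivative of $H(t(u),u)$ is
$$\psi(t,u)=u\log(t^2-u^2)+2\operatorname{artanh}(u/t).$$
For $u<t\le1$ we have $\partial_t\psi=2u(t-1)/(t^2-u^2)\le0$. Hence
$$\psi(t(u),u)\ge\psi(1,u)=2u\kappa(u)\ge2u\kappa(v).$$
Integrating from $u$ to $v$ and using $h\ge0$ gives (6).

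For $u\ge v$, put $y=u/t=t'(u)$. Then $v\le y<1$ and $t\ge1$. The derivative of the left side of (6) is $y\{\log t+2\kappa(y)\}$. Since $\log t\le2\kappa(v)(t-1)$, this is at most $2yt\kappa(v)=2u\kappa(v)$. Integrate from $v$ to $u$. $\square$

Now consider a single component with proposal law $q$. Let $\mathsf P_\theta$ be the following law of $(\xi,X,Y)$. The variables $\xi\sim\mathrm{Bernoulli}(\theta)$ and $X\sim q$ are independent. If $\xi=0$, then $Y=X$, and otherwise $Y$ is a fresh draw from $q$.

For probability densities $a,b$ with respect to $q$, set
$$c=\frac{a+b}2,\qquad z=\frac{a-b}{a+b},\qquad W=\int cz^2\,dq,\qquad D=\int\{h(a)+h(b)\}\,dq,$$
with $z=0$ where $c=0$. Since $a\log a+b\log b=2c\log c+2cI(z)$,
$$D\ge W+2\int h(c)\,dq. \tag{7}$$

**Lemma 4.** *Let $0<v<1$, $0<\theta\le1/2$ and $D<\infty$. There is a law $\mathsf Q$ of $(\xi,X,Y)$ under which $X$ and $Y$ have densities $a$ and $b$, and*
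$$\mathsf Q(\xi=1)\le\theta(1-v^2/2)+\frac W{2\theta}, \tag{8}$$
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P_\theta)\le2\theta I(v)+\kappa(v)\Bigl(\frac D\theta-v^2\theta\Bigr)+10\sqrt\theta\Bigl(\theta+\frac D\theta\Bigr). \tag{9}$$

*Proof.* Write $E_c$ for expectation under $c\,dq$. Let $U=z/\theta$ and $u=(E_cU^2)^{1/2}=\sqrt W/\theta$. Take $t$ from Lemma 3.

*Step 1: the redraw rate.* The function $s\mapsto E_c\sqrt{s^2+U^2}$ is continuous and strictly increasing. It is below $t$ at $s=0$ and at least $t$ at $s=t$. Choose the unique $s\in(0,t]$ for which $T=\sqrt{s^2+U^2}$ satisfies $E_cT=t$. Define
$$J(y)=\min_{x\ge\sqrt y}\{H(x,\sqrt y)-x\log s^2\}.$$
The minimum is attained at $x=\sqrt{s^2+y}$. The derivative $J'(y)=\operatorname{arsinh}(\sqrt y/s)/\sqrt y$ is decreasing, so $J$ is concave. Therefore
$$E_cH(T,U)=E_cJ(U^2)+t\log s^2\le J(u^2)+t\log s^2\le H(t,u).$$

*Step 2: truncation.* Put $\tilde T=\min\{T,1/\theta\}$ and $\tilde t=E_c\tilde T>0$. Because $|U|\le1/\theta$, we have $\tilde T\ge|U|$ and
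$$0\le T-\tilde T\le\sqrt{s^2+\theta^{-2}}-\theta^{-1}\le\theta t^2 .$$
Also $\partial_xH(x,U)\ge2\log(x-|U|)\ge-2(x-|U|)^{-1/2}$. Integration gives
$$H(\tilde T,U)\le H(T,U)+4\sqrt\theta\,t .$$
Next, $0\le t-\tilde t\le\min\{t,\theta t^2\}\le\sqrt\theta\,t^{3/2}$. By convexity of $h$ and the bound $\log t\le\sqrt t$,
$$h(t)-h(\tilde t)\le(t-\tilde t)\log t\le\sqrt\theta\,t^2 .$$
Combining these estimates with Step 1 and Lemma 3 yields
$$E_cH(\tilde T,U)-h(\tilde t)\le2I(v)+\kappa(v)(u^2-v^2)+5\sqrt\theta\,(1+u^2). \tag{10}$$

*Step 3: the coupling.* Let $r=\theta\tilde T\in[|z|,1]$ and $\bar r=E_cr=\theta\tilde t$. On $\{\xi=0,\ X=Y\}$, give $\mathsf Q$ the mass $[c(1-r)](x)\,q(dx)$. On $\{\xi=1\}$, give it the mass
$$\bar r^{-1}\,[c(r+z)](x)\,[c(r-z)](y)\,q(dx)\,q(dy).$$
Since $E_cz=0$, the marginal densities of $X$ and $Y$ are $c(1+z)=a$ and $c(1-z)=b$. Moreover $\mathsf Q(\xi=1)=\bar r\le\theta t$, which gives (8).

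*Step 4: the relative entropy.* Direct substitution gives
$$\begin{aligned}\mathrm{KL}(\mathsf Q\,\|\,\mathsf P_\theta)={}&\theta\{E_cH(\tilde T,U)-h(\tilde t)\}\\&+E_c\Bigl\{(1-r)\log\frac{1-r}{1-\theta}+r-\theta\Bigr\}+\int(1+r)\,c\log c\,dq .\end{aligned}$$
By $\log x\le x-1$, the second term is at most
$$E_c(r-\theta)^2/(1-\theta)\le2E_cr^2+2\theta^2 .$$
The third term equals $\int(1+r)h(c)\,dq+\int r(c-1)\,dq$. For $c\ge1$,
$$r(c-1)\le\frac{cr^2}2+\frac{(c-1)^2}{2c}\le\frac{cr^2}2+h(c).$$
The third term is therefore at most $3\int h(c)\,dq+\frac12E_cr^2$.

Finally, $E_cr^2\le\theta^2(s^2+u^2)\le\theta^2+2W$. By (7), the second and third terms total at most
$$5(\theta^2+D)\le5\sqrt\theta\,(\theta+D/\theta).$$
Now (9) follows from (10) and $\theta u^2\le D/\theta$. $\square$

*Proof of Theorem 5.* Fix $v\in(v_0,1)$ and let $\theta=k/d$. Then $k\to\infty$, $\theta\to0$ and
$$2L/\theta=m^2/k\sim v_0^2k. \tag{11}$$
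Let $\mathsf P$ be the law of $(S,X,Y)$ in which $S$ is the padded block with parameters $(\theta,k)$, $X\sim p$ is independent of $S$, and $Y\sim R_S(X,\cdot)$. Write $\xi_i=1_{\{i\in S\}}$.

We construct a second law $\mathsf Q$ sequentially. At step $i$, let $a_i$ be the conditional density, with respect to $p_i$, of component $i$ under $p(\cdot\mid A)$ given $X_1,\dots,X_{i-1}$. Define $b_i$ in the same way from $p(\cdot\mid B)$ and $Y_1,\dots,Y_{i-1}$. Let $c_i,z_i,W_i,D_i$ be the associated quantities.

Call step $i$ *free* if fewer than $d-k$ components have been left out so far. At a free step, draw $(\xi_i,X_i,Y_i)$ from the law in Lemma 4. At any other step, set $\xi_i=1$ and draw $X_i$ and $Y_i$ independently with densities $a_i$ and $b_i$.

Under $\mathsf Q$ we have $X\sim p(\cdot\mid A)$ and $Y\sim p(\cdot\mid B)$. The chain rule for relative entropy gives
$$E_{\mathsf Q}\sum_iD_i=-\log p(A)-\log p(B)\le2L. \tag{12}$$

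*The entropy cost.* A step that is not free has conditional relative entropy $D_i$. This also satisfies (9), because $2I(v)\ge\kappa(v)v^2$ and $\kappa(v)/\theta\ge1$. Summing (9) and using (11) and (12), we find that eventually
$$\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le2kI(v)+\kappa(v)(v_0^2-v^2)k+o(k)\le2kI(v). \tag{13}$$

*A tail bound for $\sum_iW_i$.* Fix $\gamma\in(0,1)$ so small that $v_0<(1-\gamma)v$. Put
$$\Delta_i=1-\int a_i^{1-\gamma}\,dp_i,\qquad\Delta_i'=1-\int b_i^{1-\gamma}\,dp_i .$$
The product $\prod_i\{a_i(X_i)^{-\gamma}/(1-\Delta_i)\}$ has $\mathsf Q$-mean one. Also $\prod_ia_i(X_i)=1/p(A)\le e^L$ almost surely. Since $1/(1-\Delta_i)\ge e^{\Delta_i}$, it follows that
$$E_{\mathsf Q}\exp\Bigl(\sum_i\Delta_i\Bigr)\le e^{\gamma L}.$$
The same holds for the $\Delta_i'$. By Markov's inequality, $\sum_i(\Delta_i+\Delta_i')\le2\gamma L+2\sqrt L$ with probability at least $1-2e^{-\sqrt L}$.

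Write $\sigma=1-\gamma$. The series expansion used for (4), together with $x\le x^\sigma$ on $[0,1]$, gives
$$\frac{a_i^\sigma+b_i^\sigma}2\le c_i^\sigma\Bigl(1-\frac{\sigma\gamma z_i^2}2\Bigr)\le\Bigl\{c_i\Bigl(1-\frac{\sigma\gamma z_i^2}2\Bigr)\Bigr\}^\sigma .$$
Apply $x^\sigma\le1+\sigma(x-1)$ and integrate. The result is $\Delta_i+\Delta_i'\ge\sigma^2\gamma W_i$. Thus, with probability tending to one,
$$\sum_iW_i\le\frac{2L+2\sqrt L/\gamma}{(1-\gamma)^2}. \tag{14}$$

*The block size.* Let $N$ be the number of components included at free steps. Let $\bar N$ be the sum over free steps of the conditional inclusion probabilities. By (8),
$$\bar N\le k(1-v^2/2)+\frac1{2\theta}\sum_iW_i .$$
By (11), (14) and the choice of $\gamma$, there is a constant $\eta>0$ such that $\bar N\le(1-\eta)k$ with probability tending to one.

The difference $N-\bar N$ is a sum of martingale differences. By (7), (11) and (12),
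$$E_{\mathsf Q}(N-\bar N)^2\le E_{\mathsf Q}\bar N=O(k).$$
Chebyshev's inequality now gives $\mathsf Q(N>k)\to0$. If $|S|\ne k$, then every step was free and $N=|S|>k$. Hence the event $\mathcal E=\{X\in A,\ Y\in B,\ |S|=k\}$ has $\mathsf Q(\mathcal E)\to1$.

*Conclusion.* The data processing inequality gives
$$\mathsf Q(\mathcal E)\log\{1/\mathsf P(\mathcal E)\}\le\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)+\log2 .$$
By (13), $\mathsf P(\mathcal E)\ge\exp\{-(2I(v)+o(1))k\}$. All the estimates are uniform in $p$, $A$, $B$ and the order of the components. Apply Lemma 2, and then let $v\downarrow v_0$. $\square$

### S5. Proof of Theorem 1

*Lower bounds.* Fix $\eta\in(0,1)$ and take $m_0=(1-\eta)m$ in Theorem 2. Then $m_0/\sqrt d\to\infty$ and $m_0/d\to0$. In this range, the moderate deviation principle for independent signs (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives
$$\log p(A)\sim-m_0^2/(2d)=-(1-\eta)^2L .$$
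Thus $2p(A)\ge\delta$ eventually.

In case (a), choose $\eta$ so that eventually $m_0>k$. Theorem 2 then gives $\tau_{\rm best}=\infty$. In case (b), it gives
$$\log\tau_{\rm best}\ge2kI\bigl((1-\eta)m/k\bigr)-L-O(1).$$
The function $I(y)/y^2$ extends to a positive continuous function on $[0,1]$. Hence $I((1-\eta)y)/I(y)\to1$ uniformly on $(0,1]$ as $\eta\to0$. Also $kI(m/k)\ge dL/k\ge L$, so
$$2kI(m/k)-L\ge kI(m/k)\to\infty. \tag{15}$$
Letting $\eta\to0$ proves the lower bound in (b).

*Upper bound.* Passing to subsequences, we may assume $m/k\to v_0\in[0,1)$. Recall that $\ell=L+O(1)$.

If $v_0=0$, Theorem 4(b) gives
$$\log\tau_{\rm unif}\le(1+o(1))\,2dL/k-L .$$
Since $2dL/k\sim2kI(m/k)$, the claim follows from (15).

If $v_0>0$, then $L=o(k)$. Let $f,g$ be as in Lemma 1, and put $\beta=e^{-\ell}/2$. The sets $A=\{f\ge\beta\}$ and $B=\{g\ge\beta\}$ have $p$-measure at least $\beta$. Theorem 5, with $\log(1/\beta)=L+O(1)$ in place of $L$, gives
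$$\langle f,\bar R_kg\rangle\ge\beta^2\langle1_A,\bar R_k1_B\rangle\ge\exp\{-(2I(v_0)+o(1))k\}.$$
By Lemma 1, $\log\tau_{\rm unif}\le(2I(v_0)+o(1))k$, which is asymptotic to $2kI(m/k)-L$. $\square$
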